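\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}

\title{Safe Policy Gradients without the Policy Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Gradient (PG) methods can be made to improve at every update once we know
how far the expected return can depart from its linearization. Papini, Pirotta
and Restelli bounded this departure for smoothing policies, a class defined by
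three moment conditions. Their proof, and the shorter one of Yuan, Gower and
Lazaric, derive a formula for the Hessian of the return and then estimate it. In
this paper, we prove the theorem of Papini et al., with the same hypotheses and
constant, from the product rule and Taylor's inequality for the likelihood of a
single trajectory. The proof needs no value functions, no policy gradient
theorem, no cancellation between scores, and no differentiation under an
integral sign. We also show that the Hessian of the return need not exist for a
smoothing policy, so avoiding it closes a gap in the earlier arguments. The
improved constant of Yuan et al.\ and the monotonic improvement of the Safe
Policy Gradient algorithm follow in a few more lines.
\end{abstract}

\noindent\textbf{Keywords:} Policy Gradient, Smoothing Policies, Monotonic
Improvement, Safe Reinforcement Learning

\section{Introduction}\label{sec:intro}

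Policy Gradient methods \citep[PG,][]{williams,sutton} train a reinforcement
learning agent by gradient ascent on its expected return $J$. If the agent
learns on a real system, every intermediate policy is actually executed, and a
step that lowers $J$ has a real cost. This motivates the requirement of
\emph{monotonic improvement} \citep{kakade}, which for PG methods amounts to
knowing how long a step can safely be.

\citet{papini} answered this question for \emph{smoothing policies}, which
include the usual Gaussian and Softmax classes. Their main theorem (Section~3.3
of their paper) states that, for any two policy parameters,
\begin{equation}\label{eq:goal}
J(\theta')-J(\theta)\ge\langle\theta'-\theta,\nabla J(\theta)\rangle
-\frac L2\norm{\theta'-\theta}^2,
\end{equation}
with an explicit $L$ that does not depend on the dynamics. Their proof expresses
the \emph{policy Hessian} $\nabla^2J$ through value functions and their
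gradients. The simplest proof we know of for the same class is due to
\citet[Lemma~4.4]{yuan}, who express $\nabla^2J$ through sums of scores and use
the cancellations among them to obtain a smaller constant.

In this work, we do not differentiate $J$. The return is linear in the
likelihoods of finite trajectories, and each likelihood is a finite product of
policy densities. We expand this product to first order and integrate the
absolute error. Only nonnegative integrals are interchanged, and the
differentiability of $J$ is a consequence of the resulting bound. The constant
$L$ comes from a count: two derivatives can fall on the same one of $t+1$
factors in $t+1$ ways, and on different factors in $t(t+1)$ ways.

After fixing notation in Section~\ref{sec:pre}, we give the proof in
Section~\ref{sec:main} (Lemma~\ref{lem:product} and Theorem~\ref{th:main}). In
Section~\ref{sec:safe}, we deduce the guarantee of the Safe Policy Gradient
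algorithm. Section~\ref{sec:related} compares our argument with earlier ones,
and Section~\ref{sec:end} concludes. The appendices cover densities with zeros
and give a smoothing policy for which $\nabla^2J$ does not exist.

\section{Preliminaries}\label{sec:pre}

In this section, we write the return as an integral against measures that do not
depend on the policy, and recall Taylor's inequality. Norms are Euclidean for
vectors and spectral for matrices.

\subsection{Markov Decision Processes}

We consider measurable spaces $\mathcal S$ of states and $\mathcal A$ of
actions, a transition kernel $p$, an initial distribution $\mu$, a measurable
reward with $|r(s,a)|\le R$, and a discount factor $\gamma\in(0,1)$. Actions
carry a $\sigma$-finite reference measure $\mathrm da$, such as the Lebesgue or
the counting measure. On trajectories $\tau=(s_0,a_0,\dots,s_t,a_t)$, define the
$\sigma$-finite measure
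\[
\nu_t(\mathrm d\tau)=\mu(\mathrm ds_0)\de a_0\;p(\mathrm ds_1|s_0,a_0)\de a_1
\cdots p(\mathrm ds_t|s_{t-1},a_{t-1})\de a_t .
\]
Integrating out $a_t,s_t,a_{t-1},\dots$ in this order gives, for any measurable
$f_0,\dots,f_t\ge0$:
\begin{equation}\label{eq:peel}
\int\prod_{k=0}^tf_k(s_k,a_k)\de\nu_t
\le\prod_{k=0}^t\sup_{s\in\mathcal S}\int f_k(s,a)\de a .
\end{equation}

\subsection{Parametric policies}

A parametric policy is a probability density $\pi_\theta(\cdot|s)$ on
$\mathcal A$, measurable in $(s,a)$ and twice differentiable in $\theta$, which
ranges over a convex set $\Theta\subseteq\Reals^d$.\footnote{We may assume that
$\Theta$ has nonempty interior, by working in its affine hull. Gradients are
taken relative to $\Theta$, and are then unique at boundary points too.}
The \emph{likelihood} of a trajectory is its density with respect to $\nu_t$:
\[
P_\theta(\tau)=\prod_{k=0}^t\pi_\theta(a_k|s_k).
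\]
Since rewards are bounded, the expected return is:
\begin{equation}\label{eq:J}
J(\theta)=\E\Big[\sum_{t=0}^\infty\gamma^tr(s_t,a_t)\Big]
=\sum_{t=0}^\infty\gamma^t\int r(s_t,a_t)\,P_\theta\de\nu_t .
\end{equation}

\subsection{Taylor's inequality}

Every twice-differentiable $f:[0,1]\to\Reals$ satisfies:\footnote{Continuity of
$f''$ is not needed. If $F$ is differentiable at every point of $[0,1]$ and $F'$
is integrable, then $F(1)-F(0)=\int_0^1F'$ \citep[Theorem~7.21]{rudin}. When the
right-hand side of~\eqref{eq:taylor} is finite, apply this to
$F(u)=f(u)+(1-u)f'(u)$.}
\begin{equation}\label{eq:taylor}
|f(1)-f(0)-f'(0)|\le\int_0^1(1-u)\,|f''(u)|\de u .
\end{equation}

\section{Performance Improvement}\label{sec:main}

In this section, we recall the smoothing conditions, pass from one action to a
trajectory, and prove~\eqref{eq:goal}.

\subsection{Smoothing policies}

\begin{definition}[\citealp{papini}]\label{def:smoothing}
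The class $\{\pi_\theta\mid\theta\in\Theta\}$ is
\emph{$(\xi_1,\xi_2,\xi_3)$-smoothing} if, for all $\theta\in\Theta$ and
$s\in\mathcal S$, with expectations over $a\sim\pi_\theta(\cdot|s)$:
\[
\E\norm{\nabla\log\pi_\theta(a|s)}\le\xi_1,\qquad
\E\norm{\nabla\log\pi_\theta(a|s)}^2\le\xi_2,\qquad
\E\norm{\nabla^2\log\pi_\theta(a|s)}\le\xi_3 .
\]
\end{definition}

We take the densities to be positive, so that the logarithms are defined
everywhere. Appendix~\ref{app:zeros} shows that zeros can be allowed. From
$\nabla\pi=\pi\nabla\log\pi$ and
$\nabla^2\pi=\pi\,(\nabla\log\pi\,\nabla^\top\log\pi+\nabla^2\log\pi)$ we get:
\begin{equation}\label{eq:onestep}
\int\pi_\theta(a|s)\de a=1,\qquad
\int\norm{\nabla\pi_\theta(a|s)}\de a\le\xi_1,\qquad
\int\norm{\nabla^2\pi_\theta(a|s)}\de a\le\xi_2+\xi_3 .
\end{equation}
The main proof uses Definition~\ref{def:smoothing} only
through~\eqref{eq:onestep}.

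\subsection{Trajectory likelihoods}

\begin{lemma}\label{lem:product}
For a $(\xi_1,\xi_2,\xi_3)$-smoothing class, every $\theta\in\Theta$ and every
$t\ge0$:
\[
\int\norm{\nabla P_\theta}\de\nu_t\le(t+1)\xi_1,\qquad
\int\norm{\nabla^2P_\theta}\de\nu_t\le(t+1)(\xi_2+\xi_3)+t(t+1)\xi_1^2 .
\]
\end{lemma}

\begin{proof}
Write $\pi_k$ for $\pi_\theta(a_k|s_k)$. By the product rule and
$\norm{xy^\top}=\norm x\norm y$:
\begin{align*}
\norm{\nabla P_\theta}&\le\sum_k\norm{\nabla\pi_k}\prod_{h\ne k}\pi_h,\\
\norm{\nabla^2P_\theta}&\le\sum_k\norm{\nabla^2\pi_k}\prod_{h\ne k}\pi_h
+\sum_{j\ne k}\norm{\nabla\pi_j}\norm{\nabla\pi_k}\prod_{h\ne j,k}\pi_h .
\end{align*}
The three sums have $t+1$, $t+1$ and $t(t+1)$ terms. By~\eqref{eq:peel}
and~\eqref{eq:onestep}, each of their terms integrates to at most $\xi_1$,
$\xi_2+\xi_3$ and $\xi_1^2$, respectively.
\end{proof}

\subsection{Smooth performance}

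We can now prove the theorem of \citet{papini}, in two-sided form.

\begin{theorem}\label{th:main}
For a $(\xi_1,\xi_2,\xi_3)$-smoothing class, $J$ is differentiable and, for all
$\theta,\theta'\in\Theta$, with $\Delta=\theta'-\theta$:
\[
\big|J(\theta')-J(\theta)-\langle\Delta,\nabla J(\theta)\rangle\big|
\le\frac L2\norm\Delta^2,
\qquad
L=\frac R{(1-\gamma)^2}\left(\frac{2\gamma\xi_1^2}{1-\gamma}+\xi_2+\xi_3\right).
\]
\end{theorem}

\begin{proof}
Let $G(\theta)=\sum_t\gamma^t\int r(s_t,a_t)\nabla P_\theta\de\nu_t$, which
converges absolutely by Lemma~\ref{lem:product}. Then:
\begin{align}
\big|J(\theta')-J(\theta)-\langle\Delta,G(\theta)\rangle\big|
&\le R\sum_{t=0}^\infty\gamma^t\int
\big|P_{\theta'}-P_\theta-\langle\Delta,\nabla P_\theta\rangle\big|\de\nu_t
\label{p:1}\\
&\le R\norm\Delta^2\sum_{t=0}^\infty\gamma^t\int_0^1(1-u)
\int\norm{\nabla^2P_{\theta+u\Delta}}\de\nu_t\de u\label{p:2}\\
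&\le\frac{R\norm\Delta^2}2\sum_{t=0}^\infty\gamma^t
\Big[(t+1)(\xi_2+\xi_3)+t(t+1)\xi_1^2\Big]\label{p:3}\\
&=\frac L2\norm\Delta^2,\nonumber
\end{align}
where~\eqref{p:1} is from~\eqref{eq:J}, \eqref{p:2} is from~\eqref{eq:taylor}
with $f(u)=P_{\theta+u\Delta}(\tau)$ and Tonelli's theorem, and~\eqref{p:3} is
from Lemma~\ref{lem:product} at $\theta+u\Delta\in\Theta$. The last line uses
$\sum_t(t+1)\gamma^t=(1-\gamma)^{-2}$ and
$\sum_tt(t+1)\gamma^t=2\gamma(1-\gamma)^{-3}$. The error is $o(\norm\Delta)$, so
$G(\theta)$ is, by definition, the gradient of $J$ at $\theta$.
\end{proof}

This completes the proof of~\eqref{eq:goal}. Keeping only the terms $t<T$ proves
the same statement for the return truncated at any horizon $T$.

\subsection{Improved constant}

The smaller constant of \citet{yuan} can be reached by the same route. It takes
one more idea, the orthogonality of the scores, which we borrow from their
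proof.

\begin{corollary}\label{cor:star}
Theorem~\ref{th:main} also holds with $L^\star=R(\xi_2+\xi_3)/(1-\gamma)^2$ in
place of $L$.
\end{corollary}

\begin{proof}
Take initial state $s$, reward $1$ and horizon $T=1$. The return is constant, so
its gradient $G(\theta)=\int\nabla\pi_\theta(a|s)\de a$ is zero. Hence, along a
trajectory drawn with $\pi_\theta$, each score
$z_k=\nabla\log\pi_\theta(a_k|s_k)$ has mean zero given $s_0,a_0,\dots,s_k$, and
$\E\langle z_j,z_k\rangle=0$ for $j\ne k$. Therefore:
\[
\int\norm{\nabla^2P_\theta}\de\nu_t
\le\E\Big\Vert\sum_{k=0}^tz_k\Big\Vert^2
+\sum_{k=0}^t\E\norm{\nabla^2\log\pi_\theta(a_k|s_k)}
\le(t+1)(\xi_2+\xi_3).
\]
Use this bound in~\eqref{p:3}.
\end{proof}

\section{Safe Updates}\label{sec:safe}

In this section, we recover the guarantees of \citet{papini} for estimated
gradients. As in their work, updates are assumed to remain in $\Theta$. One can
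replace $L$ with $L^\star$ throughout.

\subsection{Approximate gradients}

\begin{corollary}\label{cor:step}
For a smoothing class, if $\norm{g-\nabla J(\theta)}\le e$ and $\alpha\ge0$,
then:
\[
J(\theta+\alpha g)-J(\theta)
\ge\alpha\norm g\,(\norm g-e)-\frac{\alpha^2L}2\norm g^2 .
\]
\end{corollary}

\begin{proof}
By the Cauchy-Schwarz inequality,
$\langle g,\nabla J(\theta)\rangle\ge\norm g^2-e\norm g$. Apply
Theorem~\ref{th:main} with $\Delta=\alpha g$.
\end{proof}

This is the bound of \citet[Section~4.2]{papini} when $\norm g\ge e$, and is at
least as large as theirs otherwise.

\subsection{Adaptive batch size}

Fix the current parameter $\theta$, and let $g_i$ be a gradient estimate
computed from the first $i$ of a sequence of independent trajectories. We use
the concentration hypothesis of \citet[Assumption~2]{papini}.

\begin{assumption}\label{asm:conc}
There is $C>0$ such that, with $\epsilon(\delta)=C\sqrt{d\log(6/\delta)}$, for
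every $i\ge1$ and $\delta\in(0,1)$:
\[
\mathbb P\big(\norm{g_i-\nabla J(\theta)}>\epsilon(\delta)/\sqrt i\,\big)
\le\delta .
\]
\end{assumption}

Given a failure probability $\delta$, set $\delta_i=\delta/(i(i+1))$ and
$e_i=\epsilon(\delta_i)/\sqrt i$. One iteration of their Safe Policy Gradient
(SPG) algorithm samples until the first index $N$ with $\norm{g_N}\ge2e_N$, then
moves to $\theta'=\theta+g_N/(2L)$.

\begin{theorem}\label{th:spg}
For a smoothing class, suppose that Assumption~\ref{asm:conc} holds and
$\nabla J(\theta)\ne0$. Then $\E[N]<\infty$ and, with probability at least
$1-\delta$:
\[
J(\theta')-J(\theta)\ge\frac{\norm{g_N}^2}{8L}.
\]
\end{theorem}

\begin{proof}
The event $E_i=\{\norm{g_i-\nabla J(\theta)}\le e_i\}$ fails with probability at
most $\delta_i$, and $\sum_i\delta_i=\delta$. Since $e_i\to0$, we have
$3e_i\le\norm{\nabla J(\theta)}$ for all large $i$. For those $i$, $E_i$ implies
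$\norm{g_i}\ge2e_i$, so $\mathbb P(N>i)\le\delta_i$. Summing over $i$ gives
$\E[N]<\infty$.

With probability at least $1-\delta$, all the $E_i$ hold. In that case,
Corollary~\ref{cor:step} applies with $g=g_N$, $e=\norm{g_N}/2$ and
$\alpha=1/(2L)$, and gives an improvement of at least
$\norm{g_N}^2/(4L)-\norm{g_N}^2/(8L)$.
\end{proof}

The confidence schedule and the union bound are those of \citet{papini}. Their
optional-stopping argument can be omitted, since nothing above requires $g_N$ to
be unbiased.

\section{Related Works}\label{sec:related}

In this section, we compare the proof of Theorem~\ref{th:main} with its
predecessors and say what it shares with them. Table~\ref{tab:compare} gives a
summary.

Improvement bounds made of a linear gain and a quadratic penalty go back to
\citet{kakade}, and were obtained for Gaussian PG by \citet{pirotta}. To treat
all smoothing policies, \citet{papini} differentiate Bellman's equation twice
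and solve the resulting recursion with occupancy measures. They bound the
gradients of both value functions through the policy gradient theorem, insert
these bounds into the formula for $\nabla^2J$, and pass from a bounded Hessian
to~\eqref{eq:goal}.

\citet{yuan} dispense with value functions. They derive the G(PO)MDP form of the
gradient \citep{baxter}, differentiate it again, remove the scores that come
after each reward, and use orthogonality on those that remain. The recent
finite-horizon analysis of \citet[Appendix~B]{chen} also bounds the Hessian
through moments of the cumulative score, working, as we do, with one trajectory
prefix per reward. In our proof, later scores never appear, and the cross terms
are bounded in absolute value. Of the steps of \citet{yuan}, only orthogonality
remains in this paper, and it serves only to improve $L$ to $L^\star$.

\citet[Appendix~D]{agarwal} obtain the constant $L$ for finite state and action
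spaces from $\ell_1$ bounds on the policy derivatives, by differentiating the
matrix inverse that solves Bellman's equation. The use of bounds of the
form~\eqref{eq:onestep} thus appears in their work. Under uniform bounds on the
score and its derivative, which exclude Gaussian policies, the triangle
inequality has long been applied to the trajectory form of $\nabla^2J$
\citep[e.g.,][]{svrpg}. Under similar uniform bounds, \citet{zhang} compare two
policy gradients directly, starting from the policy gradient theorem. Product
rules and Taylor expansions for Markov kernels are also classical in sensitivity
analysis \citep{heidergott}. Our contribution is to take the Taylor remainder
trajectory by trajectory, after which~\eqref{eq:onestep} suffices on arbitrary
spaces.

\begin{table}[t]
\caption{Scope and ingredients of proofs of~\eqref{eq:goal}.}\label{tab:compare}
\centering\small
\begin{tabular}{lcccc}
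\toprule
& Papini et al. & Yuan et al. & Agarwal et al. & Theorem~\ref{th:main}\\
\midrule
State and action spaces & general & general & finite & general\\
Constant & $L$ & $L^\star$ & $L$ & $L$\\
\midrule
Value functions & yes & no & yes & no\\
Policy gradient formula as input & yes & yes & no & no\\
Second derivative of $J$ & yes & yes & yes & no\\
Cancellation between scores & no & yes & no & no\\
Differentiation under an integral & yes & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

The order of operations also matters for correctness. Differentiating twice
under the integral is legitimate under additional domination conditions, but
Definition~\ref{def:smoothing} does not provide them. In
Appendix~\ref{app:example}, we give a smoothing class with
$J(\theta)=\theta|\theta|/(1-\gamma)$. It contradicts the twice differentiability
asserted by \citet[Appendix~A.3]{papini}, and no formula for $\nabla^2J(0)$ can
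hold for it. The quadratic bounds that were derived from such formulas remain
true, by Theorem~\ref{th:main} and Corollary~\ref{cor:star}.

\section{Conclusion}\label{sec:end}

We have proved the performance improvement theorem for smoothing policies by
applying Taylor's inequality to a finite product and summing two series. The
argument establishes the differentiability of the return along the way, and
covers policies whose return has no Hessian. We have not improved on the known
constants, so the step sizes and batch sizes of SPG are unchanged. Since
inequality~\eqref{eq:peel} still holds when the suprema run over entire
histories, the proof applies equally to history-dependent policies that
satisfy~\eqref{eq:onestep} after every history.

\appendix

\section{Densities with Zeros}\label{app:zeros}

If $\pi_\theta(a|s)$ may vanish, the expectations in
Definition~\ref{def:smoothing} give the derivative bounds in~\eqref{eq:onestep}
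only with the integrals restricted to $\{a:\pi_\theta(a|s)>0\}$. We check that
this is enough for Theorem~\ref{th:main} and Corollary~\ref{cor:star}.

\paragraph{First derivatives.}
Fix $s$, $\theta$ and $\theta'$, and let $q_a(u)=\pi_{\theta+u\Delta}(a|s)$. By
Tonelli's theorem:
\[
\int\!\!\int_0^1\mathbf 1\{q_a(u)>0\}\,\frac{q_a'(u)^2}{q_a(u)}\de u\de a
\le\xi_2\norm\Delta^2 .
\]
If $q_a(0)=0$ and $q_a'(0)\ne0$, the integrand is asymptotic to $q_a'(0)/u$ as
$u\downarrow0$, and the inner integral diverges. So this happens only for a null
set of actions. Taking $d$ linearly independent choices of $\Delta$, we get
$\nabla\pi_\theta(a|s)=0$ for almost every $a$ with $\pi_\theta(a|s)=0$. Hence
the restriction does not affect integrals of first derivatives.

\paragraph{Second derivatives.}
Fix $\tau$ and let $f(u)=P_{\theta+u\Delta}(\tau)\ge0$. A zero $u\in(0,1)$ of $f$
has $f'(u)=0$, and is an isolated zero if $f''(u)\ne0$. There are at most
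countably many isolated zeros, so $f''=f''\,\mathbf 1\{f>0\}$ almost everywhere.
We may therefore insert the factor
\[
\mathbf 1\{P_{\theta+u\Delta}>0\}
=\prod_{k=0}^t\mathbf 1\{\pi_{\theta+u\Delta}(a_k|s_k)>0\}
\]
in the inner integral of~\eqref{p:2}. With this factor, the second-derivative
bounds of Lemma~\ref{lem:product} and Corollary~\ref{cor:star} use only the
restricted integrals.

\section{A Smoothing Policy with No Policy Hessian}\label{app:example}

The following example supports the discussion of Section~\ref{sec:related}. It
is not used in any of the proofs above.

\begin{proposition}
There are a one-state decision process and a smoothing class of positive
densities, three times continuously differentiable in $\theta\in(-1/2,1/2)$, for
which $J$ is not twice differentiable at $0$.
\end{proposition}

\begin{proof}
Let $\mathcal A=\Reals$, $r(a)=\operatorname{sign}(a)$ and $\pi_\theta=v+w$,
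where:
\[
v=\tfrac12(1-\theta^2)e^{-|a|},\qquad
w=\theta^4e^{-\theta^2|a|}\,\mathbf 1\{\theta a>0\}.
\]
The two terms have masses $1-\theta^2$ and $\theta^2$, and the factor $\theta^4$
makes $w$ a $C^3$ function of $\theta$ for each $a$. Since $v$ is even in $a$,
we have $J(\theta)=\theta|\theta|/(1-\gamma)$.

It remains to check Definition~\ref{def:smoothing}. Dots denote derivatives in
$\theta$. Outside $\{\theta a>0\}$, all of $w,\dot w,\ddot w$ vanish, and we read
$\dot w^2/w$ as $0$. On that set, with $x=\theta^2|a|$:
\[
\dot w=\theta^3(4-2x)e^{-x},\qquad \ddot w=\theta^2(12-18x+4x^2)e^{-x}.
\]
Changing variables to $x$ for $w$, and computing directly for $v$:
\[
\int\frac{\dot w^2}w\de a\le8,\qquad
\int|\ddot w|\de a\le38,\qquad
\int\frac{\dot v^2}v\de a=\frac{4\theta^2}{1-\theta^2}\le2,\qquad
\int|\ddot v|\de a=2 .
\]
By the Cauchy-Schwarz inequality, $\dot\pi^2/\pi\le\dot v^2/v+\dot w^2/w$, so we
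can take $\xi_2=10$ and $\xi_1=\sqrt{10}$. Finally,
$\pi\,|\partial_\theta^2\log\pi|\le|\ddot\pi|+\dot\pi^2/\pi$, so we can take
$\xi_3=50$.
\end{proof}

\end{document}
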